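# Fractional Langevin Monte Carlo Mixes Like the Two-Coordinate Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Langevin Monte Carlo (FLMC) replaces the Brownian motion of the Langevin diffusion by independent $\alpha$-stable Lévy motions, and adjusts the drift so that the target stays invariant. It was proposed in the hope that jumps would carry the sampler across energy barriers. We determine when they do. For smooth dissipative potentials in any dimension, with no convexity or isoperimetric assumption, the relaxation time of the FLMC dynamics agrees up to polynomial factors with that of the Gibbs sampler that resamples *two* coordinates at a time. This holds although each jump moves only one coordinate. Both sides of the comparison have the optimal dependence on the dimension, up to logarithms. We deduce the exact Arrhenius exponent of FLMC and its critical cooling constant for simulated annealing, neither of which depends on $\alpha\in(1,2)$. FLMC removes every barrier in one and two dimensions. In high dimension it is exponentially faster than the Langevin diffusion on some targets and exponentially slow on others.

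## 1. Introduction

Diffusion-based Markov Chain Monte Carlo methods sample a density $\pi\propto e^{-U}$ on $\mathbb R^D$ by simulating a process that leaves $\pi$ invariant. The standard choice is the Langevin diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$. Its paths are continuous, so it must climb the barrier between two modes. This takes a time exponential in the height of the barrier (Holley et al., 1989).

Şimşekli (2017) proposed to drive each coordinate by an independent $\alpha$-stable Lévy motion, and found a non-local drift that keeps $\pi$ invariant. The motivation for this framework, called FLMC, was that jumps should help on multi-modal targets. A one-dimensional double-well experiment supported the idea, but no mixing rate was proved. The central question thus remained open: *on which targets is FLMC fast?*

Later work has addressed related questions. Nguyen et al. (2019) take exponential convergence of this very dynamics as a hypothesis, and expect its rate to be exponentially small in $D$ in the worst case. Huang et al. (2021) prove exponential ergodicity, without an explicit rate, for a variant with isotropic noise and radial potentials. Zhang & Zhang (2023), He et al. (2024) and Behme & Lütke Schwienhorst (2025) design other Lévy-based samplers for heavy-tailed targets. With the plain gradient drift, small stable noise escapes from wells in polynomial time (Imkeller & Pavlyukevich, 2008). That process does not preserve $\pi$, which has motivated Metropolis-type corrections (Aloui et al., 2026). We know of no earlier two-sided estimate of the relaxation time of FLMC.

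Here we answer the question. Let $T_\alpha$ be the relaxation time of FLMC, and let $\tau_2$ be that of the Gibbs sampler that updates a random pair of coordinates. In suitable units, and with a condition number $\kappa$ defined below, we prove
$$
\frac{\tau_2}{C\kappa^9D\log^3D}\;\le\;T_\alpha\;\le\;C\kappa^2\,\tau_2 .
$$
On multi-modal targets $\tau_2$ can be exponentially large in $\kappa$, and the comparison then identifies the exponent of $T_\alpha$. We use it to obtain an Arrhenius law and to analyze simulated annealing with FLMC, the first future direction listed by Şimşekli (2017).

## 2. Technical Background

**The FLMC dynamics:** Fix $\alpha\in(1,2)$. Let $L^\alpha_t$ be a Lévy process with $D$ independent coordinates, each with characteristic function $e^{-t|\xi|^\alpha}$. The Riesz operator with Fourier symbol $|\xi|^{\alpha-2}$ is convolution with $K(z)=k_\alpha|z|^{1-\alpha}$, where $k_\alpha>0$. Each coordinate of $L^\alpha$ has Lévy density $K''$. The dynamics of Şimşekli (2017, Section 3.3) is
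$$
dX_t=b(X_{t-})\,dt+dL^\alpha_t,\qquad b_i=\frac{\partial_ia_i}{\pi},\qquad a_i(x)=\int_{\mathbb R}K(z)\,\pi(x-ze_i)\,dz. \tag{1}
$$
Throughout, FLMC means this exact continuous-time process. Our results do not cover the approximation that replaces $b$ by a multiple of $-\nabla U$.

**Relaxation time:** We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{Var}$ for the inner product, norm and variance in $L^2(\pi)$. With $P_t$ the semigroup of (1), let
$$
T_\alpha=\inf\{t:\ \operatorname{Var}(P_tf)\le e^{-2}\operatorname{Var}f\ \text{ for all } f\in L^2(\pi)\}.
$$
The same definition for the Langevin diffusion gives the Poincaré constant, denoted by $T_2$. The motion of a single observable is measured by
$$
\Gamma_t(f)=\|f\|^2-\langle f,P_tf\rangle=\tfrac12\,\mathbb E_\pi\big(f(X_t)-f(X_0)\big)^2 .
$$

**Block Gibbs samplers:** For $I\subset\{1,\dots,D\}$, let $E_I$ be the conditional expectation under $\pi$ given the coordinates outside $I$. The $k$-coordinate Gibbs sampler resamples uniformly chosen blocks of size $k$, at a speed such that each coordinate is refreshed at rate one. Its Dirichlet form and relaxation time are
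$$
\mathcal G_k(f)=\binom{D-1}{k-1}^{-1}\sum_{|I|=k}\|f-E_If\|^2,\qquad \tau_k=\sup_f\frac{\operatorname{Var}f}{\mathcal G_k(f)}.
$$
Since $\|f-E_if\|\le\|f-E_If\|$ for $i\in I$, we have $\mathcal G_1\le k\mathcal G_k$. Also $\tau_k\ge1/D$ and $\tau_D=1$.

## 3. The Relaxation Time of FLMC

We first bound the dynamics in terms of two quadratic forms, and then compare both forms with $\mathcal G_2$. We take $D\ge2$, and $C$ denotes constants that depend only on $\alpha$ unless stated otherwise. The proofs are in the supplementary document.

### 3.1 Invariant measure and two energy forms

Our first condition is qualitative. None of its constants enters the comparison.

**H1.** *$U$ is smooth, its derivatives grow at most polynomially, and $\liminf_{|x|\to\infty}x\cdot\nabla U(x)/|x|^2>0$.*

Define a non-local form and a local form by
$$
\mathcal E(f)=\frac12\sum_i\iint\big(f(x+ze_i)-f(x)\big)^2K''(z)\,dz\,\pi(dx),\qquad
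\mathcal F(g)=\sum_i\int a_i\,(\partial_ig)^2\,dx .
$$
The first is a coordinatewise version of the stable-like forms of Wang & Wang (2015).

**Proposition 1.** *Assume H1. For almost every starting point, (1) has a unique non-explosive strong solution, and $\pi$ is invariant. For $f\in L^2(\pi)$ and bounded smooth $g$,*
$$
\|P_tf\|^2+2\int_0^t\mathcal E(P_sf)\,ds\le\|f\|^2,\qquad
\Gamma_t(g)\le3\sqrt{t\,\mathcal F(g)\operatorname{Var}g}. \tag{2}
$$

The process is not reversible and its drift can be exponentially large, so $\mathcal E$ alone gives no lower bound on $T_\alpha$. The second inequality supplies one.

### 3.2 Equivalence with pair updates

The quantitative condition asks for a bounded Hessian and for dissipativity along coordinate planes.

**H2.** *There are $m,M>0$ and $B\ge0$ such that $\|\nabla^2U\|_{\rm op}\le M$ everywhere, and*
$$
(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge m|x-y|^2-B
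$$
*whenever $x$ and $y$ differ in at most two coordinates.*

We set $\kappa=\max(1,M/m,B)$. The condition allows any number of modes. Our main result is the following.

**Theorem 1.** *Assume H1 and H2, and let $\Lambda=\kappa^9D\log^3D$. Then*
$$
\frac{\tau_2}{C\Lambda}\le m^{\alpha/2}\,T_\alpha\le C\kappa^2\tau_2. \tag{3}
$$
*More precisely, for all $f\in L^2(\pi)$ and $t\ge0$,*
$$
\operatorname{Var}(P_tf)\le\exp\Big(-\frac{m^{\alpha/2}t}{C\kappa^2\tau_2}\Big)\operatorname{Var}f, \tag{4}
$$
$$
\Gamma_t(f)\le C\sqrt{(D+\Lambda m^{\alpha/2}t)\,\mathcal G_2(f)\operatorname{Var}f}. \tag{5}
$$

By duality, (4) gives the same rate for the $\chi^2$-divergence of the law of $X_t$ from $\pi$. Inequality (5) says that every observable that is slow under pair updates is also slow under FLMC. Non-reversibility can shorten a relaxation time to its square root (Chen et al., 1999; see also Eberle & Lörler, 2026). Since (3) is linear in $\tau_2$, FLMC obtains no such reduction of the exponent.

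The number two has an informal explanation. A jump throws the particle out of a mode along a coordinate line, and the drift normally carries it straight back. However, $b_j$ is governed by the mass of the entire line in direction $j$. If the returning particle crosses a line that passes through another mode, it can be diverted onto that line, however large $U$ is at the crossing. Lines through two modes meet exactly when the modes share a coordinate plane.

When $D=2$ we have $\tau_2=1$, so $m^{\alpha/2}T_\alpha\le C\kappa^2$ for every target. The same follows for $D=1$ by appending an independent Gaussian coordinate.

### 3.3 Low temperature and simulated annealing

Let $\pi_\beta\propto e^{-\beta U}$, and let $x^\star$ be a global minimizer of $U$. A *$k$-chain* is a finite sequence in which consecutive points differ in at most $k$ coordinates. Define
$$
h_k(x)=\inf\big\{\max\nolimits_lU(x^l):\ (x^l)\text{ is a $k$-chain from $x$ to }x^\star\big\},\qquad H_k=\sup_x\,[h_k(x)-U(x)].
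$$
Only the vertices of the chain count, not the segments between them. Using continuous paths instead gives the classical critical depth $H_0$, the exponent of the Langevin diffusion. We have $H_0\ge H_1\ge H_2\ge\dots\ge H_D=0$.

**Theorem 2.** *Assume H1 and H2. For the targets $\pi_\beta$ and $1\le k\le D$, we have $\beta^{-1}\log\tau_k\to H_k$ as $\beta\to\infty$. Consequently, for every $\alpha\in(1,2)$,*
$$
\lim_{\beta\to\infty}\frac1\beta\log T_\alpha=H_2 .
$$

The exponent therefore changes from $H_0$ to $H_2$ as soon as $\alpha<2$. Heavier tails bring no further gain at this scale.

For annealing, fix $c>0$. In stage $n=1,2,\dots$, run FLMC with target $\pi_n$ for a time $e^{cn}$. The inverse temperature at time $t$ is then $\beta(t)\sim c^{-1}\log t$.

**Theorem 3.** *Assume H1 and H2, that $x^\star$ is unique, and that $X_0$ has a positive density. If $c>H_2$, then $\|\mathrm{Law}(X_t)-\pi_{\beta(t)}\|_{\rm TV}\to0$ and $X_t\to x^\star$ in probability. If $c<H_2$, then $X_t$ does not converge to $x^\star$ in probability.*

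This is the FLMC counterpart of the thresholds of Hajek (1988) and Holley et al. (1989).

## 4. Examples

For a finite mixture of Gaussians with identity covariance, $\nabla U(x)$ equals $x$ minus the posterior mean of the center, and $\nabla^2U$ equals the identity minus its posterior covariance. If the set of centers has diameter $\Delta$, then H1 and H2 hold with $m=1/2$ and $\kappa\le2+2\Delta^2$.

**Two modes:** For $a\ne0$, let $r_k$ be the Euclidean norm of $a$ after its $k$ largest coordinates in absolute value have been deleted.

**Corollary 1.** *For $\pi=\frac12\mathcal N(a,I)+\frac12\mathcal N(-a,I)$,*
$$
\big|\log T_\alpha-r_2^2/2\big|\le C\log(D+|a|).
$$

The classical exponent for the Langevin diffusion is $|a|^2/2$. FLMC thus removes exactly two coordinates from the barrier. It is already exponentially slow in $R^2$ for $a=(R,R,R)$. For $a=(1,\dots,1)$ we get $T_\alpha=e^{D/2+O(\log D)}$, which confirms the expectation of Nguyen et al. (2019) for the $L^2$ relaxation time.

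**Exponentially many modes:** Pair updates are powerful when the modes satisfy a conservation law, as the spanning trees of a graph do.

**Corollary 2.** *Let $\pi$ be the uniform mixture of $\mathcal N(\sqrt D\,\mathbf 1_S,I)$ over the bases $S$ of a matroid on $\{1,\dots,D\}$ with at least two bases. Then $T_\alpha\le CD^5$, whereas $T_2$ and $\tau_1$ are at least $e^{D/8-O(\log D)}$ as $D\to\infty$.*

Any $\pi$-reversible update of coordinate $i$ alone has Dirichlet form at most $2\|f-E_if\|^2$. Hence single-coordinate stable proposals with a Metropolis correction are also exponentially slow here. The speed-up requires the non-local drift as well as the jumps.

**Optimality in the dimension:** For a product target, FLMC runs independently on the factors, so $T_\alpha$ is the maximum of their relaxation times. For the standard Gaussian, $\kappa$, $\tau_2$ and $T_\alpha$ are all of order one. This matches the upper bound in (3).

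For the lower bound, take $D/2$ copies of the planar mixture of Corollary 1, with $a=(R,R)$ and $R^2=2\log D$. Then $\kappa=O(\log D)$ and $T_\alpha=O(\log^2D)$. For $f=\operatorname{sign}(x_1+x_2)$, the proof of Corollary 1 gives $\|f-E_if\|^2\le4/D$ for $i=1,2$. Hence $\mathcal G_2(f)\le9/(D-1)$ and $\tau_2\ge(D-1)/9$. The factor $D$ in (3) is therefore necessary, up to logarithms.

## 5. Conclusion and Future Directions

We have characterized the speed of FLMC on smooth dissipative targets. Up to polynomial factors, it crosses the same barriers as the two-coordinate Gibbs sampler, at the same rate. Its exponential advantage over the Langevin diffusion can therefore also be obtained by sampling two-dimensional conditionals, without Riesz derivatives.

Three questions remain: (i) the optimal powers of $\kappa$, which we have not tried to find; (ii) the prefactor in the Arrhenius law, where $\alpha$ may reappear; (iii) annealing at the critical value $c=H_2$.

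---

# Supplementary Document

## 1. Proof of Proposition 1

By H1, $\pi$ is a positive Schwartz function. Hence $J=\pi b$ is smooth and bounded, with bounded derivatives. Let $\mathcal A$ be the generator of $L^\alpha$, let $\mathcal L=\mathcal A+b\cdot\nabla$, and write $\delta_{i,z}f(x)=f(x+ze_i)-f(x)$. Integration by parts in $z$ gives
$$
J_i=\int K'(z)\,\delta_{i,-z}\pi\,dz,\qquad \mathcal Af=-\sum_i\int K'(z)\,\delta_{i,z}\partial_if\,dz. \tag{S1}
$$
Since $|K'(z)|\min(1,|z|)$ is integrable, $J\in L^1(dx)$.

We begin with an estimate in the spirit of the sector conditions described by Komorowski et al. (2012).

**Lemma 1.** *For $f\in C_b^2$ and $g\in C_c^\infty$, we have $\langle1,\mathcal Lf\rangle=0$, $\langle f,\mathcal Lf\rangle=-\mathcal E(f)$, and*
$$
|\langle g,\mathcal Lf\rangle|\le3\sqrt{\mathcal F(g)\,\mathcal E(f)}.
$$

*Proof.* Let $f,g\in C_b^2$. By (S1), $\int J_i\,g\,\partial_if\,dx=\iint K'(z)\,\delta_{i,z}(g\,\partial_if)\,dz\,d\pi$. Summing over $i$ and adding $\langle g,\mathcal Af\rangle$ yields
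$$
\langle g,\mathcal Lf\rangle=\sum_i\iint K'(z)\,\delta_{i,z}g(x)\,\partial_if(x+ze_i)\,dz\,\pi(dx). \tag{S2}
$$
Taking $g=1$ proves the first claim. Symmetrizing (S2) and integrating by parts in $z$ gives
$$
\langle g,\mathcal Lf\rangle+\langle f,\mathcal Lg\rangle=-2\mathcal E(f,g),
$$
which proves the second.

Next, $(K')^2/K''=\frac{\alpha-1}{\alpha}K\le K/2$. Cauchy–Schwarz in (S2), with $f$ and $g$ exchanged, gives $|\langle f,\mathcal Lg\rangle|\le\sqrt{\mathcal E(f)\mathcal F(g)}$. The case $f=g$ shows that $\mathcal E(g)\le\mathcal F(g)$. The last claim follows from $|\langle g,\mathcal Lf\rangle|\le2|\mathcal E(f,g)|+|\langle f,\mathcal Lg\rangle|$. ∎

### 1.1 Proof of Proposition 1

The drift is locally Lipschitz, so (1) has a unique strong solution up to an explosion time $\zeta$.

Let $X^\varepsilon$ solve (1) with the drift $J/(\pi+\varepsilon)$, which is bounded with bounded derivatives. Its generator satisfies $(\pi+\varepsilon)\mathcal L^\varepsilon=\pi\mathcal L+\varepsilon\mathcal A$. The noise is additive, so $x\mapsto X_t^\varepsilon(x)$ is a diffeomorphism whose derivatives and inverse Jacobian have deterministic bounds on bounded time intervals.

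For $g\in C_c^\infty$, the function $g_t=P_t^\varepsilon g$ and its derivatives therefore lie in $L^1(dx)\cap L^\infty$, locally uniformly in $t$, and $\partial_tg_t=\mathcal L^\varepsilon g_t$. Lemma 1 gives
$$
\frac d{dt}\int g_t\,(\pi+\varepsilon)\,dx=0,\qquad \frac d{dt}\int g_t^2\,(\pi+\varepsilon)\,dx\le-2\mathcal E(g_t), \tag{S3}
$$
$$
\Big|\frac d{dt}\int g\,g_t\,(\pi+\varepsilon)\,dx\Big|\le3\sqrt{\mathcal F(g)\mathcal E(g_t)}+\varepsilon\|g\|_\infty\|\mathcal Ag\|_{L^1(dx)}. \tag{S4}
$$

As $\varepsilon\to0$ the drifts converge locally uniformly, so $X^\varepsilon_t\to X_t$ on $\{t<\zeta\}$. For $g\ge0$, (S3) and Fatou's lemma give $\mathbb E_\pi[g(X_t);\,t<\zeta]\le\int g\,d\pi$. Hence
$$
\mathbb E_\pi\int_0^{t\wedge\zeta}|b(X_s)|\,ds\le t\int|J|\,dx<\infty .
$$
The path is thus bounded on $[0,t\wedge\zeta)$ for every $t$, so $\zeta=\infty$ almost surely. The law of $X_t$ is then a probability measure dominated by $\pi$, so it equals $\pi$.

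It follows that $g_t\to P_tg$ boundedly and almost everywhere. Integrating (S3) and using Fatou's lemma proves the first inequality in (2) on $C_c^\infty$. It extends to $L^2(\pi)$ by density and the lower semicontinuity of $\mathcal E$.

Integrating (S4), and bounding $\int_0^t\mathcal E(g_s)\,ds$ by (S3), gives $\Gamma_t(g)\le3\sqrt{t\mathcal F(g)}\,\|g\|$ in the limit. To extend this to bounded smooth $g$, take smooth cutoffs $\chi_n=\chi(\cdot/n)$ with values in $[0,1]$. Since $\int_{|x_i|\le n}a_i\,dx\le Cn^{2-\alpha}$, we have $\mathcal F(\chi_n)\to0$. Hence $\limsup_n\mathcal F(\chi_ng)\le\mathcal F(g)$, and the bound passes to $g$. Finally, replace $g$ by $g-\int g\,d\pi$. ∎

## 2. Proof of Theorem 1

The process $\sqrt m\,X_{m^{-\alpha/2}t}$ is FLMC for the potential $U(\cdot/\sqrt m)$, and this rescaling leaves $\tau_k$ unchanged. We may therefore take $m=1$ and $M=B=\kappa$.

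*Lines* and *planes* are always parallel to the coordinate axes. When working on one of them, we use coordinates $y$ centered at the lexicographically first minimizer of $U$ on it, and we normalize $U(0)=0$. Derivatives are taken within the line or plane, and $p$ is the conditional density of $\pi$. On a plane, $p_1(y_1)$ and $p_2(y_2)$ are the marginals of $p$. The mass of the line through $x$ in direction $i$ is
$$
\bar\pi_i(x)=\int\pi(x+ze_i)\,dz .
$$

**Lemma 2.** *On every line or plane,*
$$
|y|^2\le y\cdot\nabla U(y)+\kappa,\qquad |y|^2\le|\nabla U(y)|^2+2\kappa,\qquad \tfrac14|y|^2-\kappa\le U(y)\le\tfrac\kappa2|y|^2. \tag{S5}
$$
*On a line, $p\le\sqrt\kappa$ and $\int y^2p\le2\kappa$. Moreover, $a_i\le C\sqrt\kappa\,\bar\pi_i$.*

*Proof.* The first inequality is H2, since $\nabla U(0)=0$, and the second follows from it. Integrating $\frac d{ds}U(sy)\ge s|y|^2-\kappa/s$ over $[\frac12,1]$ and using $U(y/2)\ge0$ gives the lower bound on $U$. The upper bound is Taylor's formula, and it implies $p\le\sqrt\kappa$ on a line. The moment bound follows from $\int yU'p=1$. The bound on $a_i$ follows by splitting its defining integral at $|z|=1$. ∎

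The next lemma gives the upper bound in Theorem 1. Its second step is a path argument of the kind used by Diaconis & Stroock (1991).

**Lemma 3.** *On every plane, $\operatorname{Var}_pf\le C\kappa^2\mathcal E_p(f)$ for $f\in L^2(p)$, where $\mathcal E_p$ is the form $\mathcal E$ for the density $p$.*

*Proof.* Let $Q=[-10\sqrt\kappa,10\sqrt\kappa]^2$. If $y\notin Q$, then (S5) gives $e\in\{\pm e_1,\pm e_2\}$ with $\partial_eU(y)\le-7\sqrt\kappa$. Hence $p(y)\le e^{-6}p(y+ze)$ for $z\in[\kappa^{-1/2},2\kappa^{-1/2}]$. Use $f(y)^2\le2(f(y+ze)-f(y))^2+2f(y+ze)^2$, average over these $z$, and sum over the four directions. This gives
$$
\int_{Q^c}f^2p\le C\sqrt\kappa\,\mathcal E_p(f)+8e^{-6}\int f^2p .
$$
Therefore $\int f^2p\le2\int_Qf^2p+C\sqrt\kappa\,\mathcal E_p(f)$. Taking $f=1$ shows that $p(Q)\ge\frac12$.

Subtract a constant so that $\int_Qfp=0$. Passing from $x$ to $y$ through the corner $(y_1,x_2)$, we get
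$$
\begin{aligned}
\int_Qf^2p&\le\iint_{Q^2}(f(x)-f(y))^2p(x)p(y)\\
&\le2\iint_{Q^2}\Big[\big(f(x)-f(y_1,x_2)\big)^2+\big(f(y_1,x_2)-f(y)\big)^2\Big]p(x)p(y).
\end{aligned}
$$
In the first term, integrate out $y_2$. The marginal $p_1$ is a mixture of line densities, so on $Q^2$
$$
p_1(y_1)\le\sqrt\kappa\le C\kappa^2K''(y_1-x_1).
$$
This term is thus at most $C\kappa^2\mathcal E_p(f)$. The second term is treated in the same way, by integrating out $x_1$. ∎

For the lower bound, we turn a function with small $\mathcal G_2$ into a nearby function with small $\mathcal F$. The first step is smoothing. Let $\mathcal S_i=-\partial_i^2+(\partial_iU)\partial_i$ and $\mathcal S=\sum_i\mathcal S_i$. Related bounds for the single-coordinate Gibbs sampler were obtained by other methods in Ascolani et al. (2024) and Goyal et al. (2025).

**Lemma 4.** *Let $u\in C_c^\infty(\mathbb R^D)$ and $f=u+\mathcal Su/(2\kappa)$. With the Frobenius norm on $\nabla^2u$,*
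$$
\|f-u\|^2\le\mathcal G_1(f),\qquad \|\nabla^2u\|^2+\kappa\|\nabla u\|^2\le4\kappa^2\mathcal G_1(f).
$$

*Proof.* Put $N=\langle f,\mathcal Su\rangle=\|\nabla u\|^2+2\kappa\|f-u\|^2$. The integrated Bochner formulas are
$$
\|\mathcal S_iu\|^2=\|\partial_i^2u\|^2+\int\partial_i^2U\,(\partial_iu)^2d\pi,\qquad
\|\mathcal Su\|^2=\|\nabla^2u\|^2+\int\nabla u\cdot\nabla^2U\,\nabla u\,d\pi .
$$
They imply
$$
\sum_i\|\mathcal S_iu\|^2\le\|\nabla^2u\|^2+\kappa\|\nabla u\|^2\le\|\mathcal Su\|^2+2\kappa\|\nabla u\|^2=2\kappa N .
$$
Since $E_i\mathcal S_iu=0$, we have $N=\sum_i\langle f-E_if,\mathcal S_iu\rangle\le\sqrt{2\kappa N\,\mathcal G_1(f)}$. Thus $N\le2\kappa\,\mathcal G_1(f)$, which gives both claims. ∎

Next we control crossings of lines far from the center of a plane. Set
$$
\rho=(1+|y|^2)^{1/2},\qquad \omega=\min\big(p_1(y_1),p_2(y_2)\big),\qquad r=9\sqrt\kappa+\log D,\qquad R=8\sqrt\kappa\,r .
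$$
Note that $R\le C\kappa\log D$.

**Lemma 5.** *On a plane, let $E$ be the conditional expectation given $y_1$, or given $y_2$. Let $\varphi\ge0$, and let $v$ be smooth and constant outside a compact set. Then*
$$
\int\rho^2|\nabla v|^2p\le7\int\big(\kappa|\nabla v|^2+|\nabla^2v|^2\big)p, \tag{S6}
$$
$$
\int\omega\,E\varphi\,dy\le C\sqrt\kappa\int\rho\,\varphi\,p, \tag{S7}
$$
$$
\int_{\rho>R}\omega\rho^2E(v^2)\,dy\le C\kappa^{3/2}\int\Big(\rho^2|\nabla v|^2+\frac{\kappa^2}Dv^2\Big)p. \tag{S8}
$$

*Proof.* We start with a weighted bound of a standard type (Hebisch & Zegarliński, 2010). For Lipschitz $h$, (S5) and integration by parts give
$$
\int|y|^2h^2p\le(2+\kappa)\int h^2p+2\int h\,(y\cdot\nabla h)\,p .
$$
By Young's inequality,
$$
\int\rho^2h^2p\le7\kappa\int h^2p+4\int|\nabla h|^2p. \tag{S9}
$$
Taking $h=\partial_1v$ and $h=\partial_2v$ proves (S6).

Now take $h=\min(1,e^{\rho-r})\,\rho v$. Then $|\nabla h|^2\le8h^2+2\rho^2|\nabla v|^2$, so the right side of (S9) is at most $39\kappa\int h^2p+8\int\rho^2|\nabla v|^2p$. Where $\rho\ge9\sqrt\kappa$ we have $39\kappa h^2\le\frac12\rho^2h^2$. Elsewhere $h^2\le81\kappa v^2/D^2$. Hence
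$$
\int_{\rho>r}\rho^4v^2p\le\int\rho^2h^2p\le C\int\Big(\rho^2|\nabla v|^2+\frac{\kappa^2}Dv^2\Big)p. \tag{S10}
$$

By symmetry, let $E$ condition on $y_1$, and put $\sigma=(1+y_1^2)^{1/2}\le\rho$. The bounds on $U$ in (S5) give
$$
\frac{p_2(y_2)}{p_1(y_1)}\le\sqrt{2\kappa}\,\exp\Big(\kappa+\frac{\kappa y_1^2}2-\frac{y_2^2}4\Big).
$$
Thus $\omega\le p_1$ everywhere, and $\omega\le e^{-y_2^2/8}p_1$ when $|y_2|\ge4\sqrt\kappa\,\sigma$. It follows that
$$
\int\omega\,dy_2\le C\sqrt\kappa\,\sigma p_1,\qquad \int\omega\rho^2\,dy_2\le C\kappa^{3/2}\sigma^3p_1 .
$$
The first of these bounds proves (S7).

If $\sigma\le r$ and $\rho>R$, then $|y_2|\ge4\sqrt\kappa\,r$ and $\rho^2\le2y_2^2$. In that case $\int_{\rho>R}\omega\rho^2dy_2\le Ce^{-r}p_1\le Cp_1/D$. The left side of (S8) is therefore at most
$$
C\int\big(\kappa^{3/2}\rho^3\mathbf 1_{\rho>r}+D^{-1}\big)v^2p,
$$
and (S10) concludes the proof. ∎

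The main construction assigns to each point a weighted mean of the averages of $u$ over the $D$ lines through it. The weights are the masses of these lines.

**Lemma 6.** *Let $u$ and $f$ be as in Lemma 4, and define*
$$
g=\sum_jw_ju_j,\qquad u_j=E_ju,\qquad w_j=\frac{\bar\pi_j}{\Pi},\qquad \Pi=\sum_l\bar\pi_l .
$$
*Then $g$ is bounded and smooth, $\|g-f\|^2\le CD\,\mathcal G_2(f)$, and $\mathcal F(g)\le C\Lambda\,\mathcal G_2(f)$.*

*Proof.* We have $|g|\le\|u\|_\infty$, and $g$ is smooth because $\pi$ is a positive Schwartz function. Write $G=\mathcal G_2(f)$ and $\eta=f-u$. By Lemma 4, $\|\eta\|^2\le\mathcal G_1(f)\le2G$. By Jensen's inequality,
$$
\|g-u\|^2\le\mathcal G_1(u)\le2\mathcal G_1(f)+2D\|\eta\|^2\le CDG .
$$
This proves the bound on $\|g-f\|$.

*Step 1: reduction to planes.* Let $s_j=\nabla\log\bar\pi_j=-E_j\nabla U\in\mathbb R^D$. Differentiating the weights gives
$$
\nabla g=\sum_jw_j\nabla u_j+\sum_{i<j}w_iw_j(s_i-s_j)(u_i-u_j).
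$$
Put $\omega_{ij}=\bar\pi_iw_j=\Pi w_iw_j$, so that $\omega_{ij}\le\min(\bar\pi_i,\bar\pi_j)$. Apply Jensen's inequality to both sums. Using $\partial_ju_j=0$ in the first and $\bar\pi_l\le\Pi$ in the second, we obtain
$$
\sum_l\bar\pi_l(\partial_lg)^2\le2\sum_{i\ne j}\omega_{ij}(\partial_iu_j)^2+\sum_{i<j}\omega_{ij}|s_i-s_j|^2(u_i-u_j)^2. \tag{S11}
$$

Let $\operatorname{Var}_j$ and $\operatorname{Cov}_j$ be the conditional variance and covariance associated with $E_j$. Then $\partial_iu_j=E_j\partial_iu-\operatorname{Cov}_j(u,\partial_iU)$. By Lemma 2, $\operatorname{Var}_j(\partial_iU)\le2\kappa^3$. Hence
$$
(\partial_iu_j)^2\le2E_j\big[(\partial_iu)^2\big]+4\kappa^3\operatorname{Var}_ju .
$$

Let $\rho_{ij}(x)$ be the value of $\rho$ at $x$ in the $(i,j)$-plane through $x$. Then $|\partial_iU|$ and $|\partial_jU|$ are at most $\kappa\rho_{ij}$. By Lemma 2, resampling coordinate $i$ or coordinate $j$ moves $x$ by at most $C\kappa\rho_{ij}$ in expectation. Since $\nabla U$ is $\kappa$-Lipschitz, $|s_i-s_j|\le C\kappa^2\rho_{ij}$.

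Define
$$
q_{ij}(u)=\operatorname{Var}_iu+\operatorname{Var}_ju+(u_i-u_j)^2 .
$$
This equals $\mathbb E(u(Y)-u(Y'))^2$, where $Y$ and $Y'$ are obtained from $x$ by independently resampling coordinates $i$ and $j$, respectively. It is a nonnegative quadratic form, and for every $v$,
$$
q_{ij}(v)=q_{ij}(v-E_{ij}v),\qquad q_{ij}(v)\le2E_i(v^2)+2E_j(v^2). \tag{S12}
$$
Combining (S11) with $a_l\le C\sqrt\kappa\,\bar\pi_l$ gives $\mathcal F(g)\le C\sqrt\kappa\,\big(I_1+\kappa^4(I_2+I_3)\big)$, where
$$
I_1=\sum_{i\ne j}\int\omega_{ij}E_j\big[(\partial_iu)^2\big]dx,\qquad
I_2=\sum_{i<j}\int_{\rho_{ij}>R}\omega_{ij}\rho_{ij}^2\,q_{ij}(u)\,dx,
$$
and $I_3$ is the same sum as $I_2$ over the regions $\{\rho_{ij}\le R\}$.

*Step 2: the terms $I_1$ and $I_2$.* On an $(i,j)$-plane of mass $Z$, we have $\pi=Zp$ and $\omega_{ij}\le Z\omega$. We can therefore apply Lemma 5 on each plane and integrate over the other coordinates. By (S6) and Lemma 4,
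$$
\Sigma:=\sum_{i<j}\int\rho_{ij}^2\big[(\partial_iu)^2+(\partial_ju)^2\big]d\pi\le7D\big(\kappa\|\nabla u\|^2+\|\nabla^2u\|^2\big)\le C\kappa^2DG .
$$
By (S7), $I_1\le C\sqrt\kappa\,\Sigma$. We also have
$$
\sum_{i<j}\|u-E_{ij}u\|^2\le2DG+D^2\|\eta\|^2\le4D^2G .
$$
Hence (S12) and (S8), with $v=u-E_{ij}u$, give
$$
I_2\le C\kappa^{3/2}(\Sigma+\kappa^2DG)\le C\kappa^{7/2}DG .
$$

*Step 3: the term $I_3$.* We use $\rho_{ij}^2\le R^2$ and $q_{ij}(u)\le2q_{ij}(f)+2q_{ij}(\eta)$. The set $\{\rho_{ij}\le R\}$ meets each line in direction $i$ or $j$ in a set of length at most $2R$. By (S12),
$$
\sum_{i<j}\int_{\rho_{ij}\le R}\omega_{ij}\,q_{ij}(f)\,dx\le8R\sum_{i<j}\|f-E_{ij}f\|^2\le8RDG .
$$
For $\eta$, we use $\sum_jw_j=1$ and the fact that $\rho_{ij}\le R$ implies $|\partial_iU|\le\kappa R$. By (S5), the latter set meets each line in direction $i$ in a set of length at most $4\kappa R$. Thus
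$$
\sum_{i<j}\int_{\rho_{ij}\le R}\omega_{ij}\,q_{ij}(\eta)\,dx\le2\sum_i\int_{|\partial_iU|\le\kappa R}\bar\pi_i\,E_i(\eta^2)\,dx\le8\kappa RD\|\eta\|^2 .
$$
It follows that $I_3\le C\kappa R^3DG\le C\kappa^4(D\log^3D)\,G$.

Adding the three terms gives $\mathcal F(g)\le C\kappa^{17/2}(D\log^3D)\,G$. ∎

### 2.1 Proof of Theorem 1

*Upper bound.* Apply Lemma 3 on each $(i,j)$-plane, integrate over the other coordinates, and sum over pairs. Each direction occurs in $D-1$ pairs, so $\mathcal G_2\le C\kappa^2\mathcal E$. Hence $\mathcal E\ge\lambda\operatorname{Var}$ with $\lambda=1/(C\kappa^2\tau_2)$.

By (2) and the monotonicity of $s\mapsto\operatorname{Var}(P_sf)$, we get $\operatorname{Var}(P_sf)\le\operatorname{Var}f/(1+2\lambda s)$. Iterating with $s=t/n$ and letting $n\to\infty$ proves (4), and with it the upper bound in (3).

*Inequality (5).* The operator $\mathcal S$ is essentially self-adjoint on $C_c^\infty(\mathbb R^D)$ (Bakry et al., 2014, Section 3.2). The functions $f=u+\mathcal Su/(2\kappa)$ with $u\in C_c^\infty$ are therefore dense in $L^2(\pi)$. Both sides of (5) are continuous in $f$, so it suffices to treat these functions.

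The form $\Gamma_t$ is nonnegative and satisfies $\Gamma_t\le2\operatorname{Var}$. We may thus assume $D\,\mathcal G_2(f)\le\operatorname{Var}f$, since otherwise (5) is trivial. The function $g$ of Lemma 6 then has $\operatorname{Var}g\le C\operatorname{Var}f$. By (2),
$$
\Gamma_t(f)\le2\Gamma_t(g)+4\|f-g\|^2\le C\sqrt{t\Lambda\,\mathcal G_2(f)\operatorname{Var}f}+C\sqrt{D\,\mathcal G_2(f)\operatorname{Var}f}.
$$

*Lower bound.* If $t>T_\alpha$, then $\Gamma_t(f)\ge(1-e^{-1})\operatorname{Var}f$ for all $f$. By (5), $\tau_2\le C(D+\Lambda T_\alpha)$.

To remove the term $D$, let $g=\tanh(x_1-\bar x_1)$, where $\bar x_1$ is the median of $x_1$. By Lemma 2, $\mathcal F(g)\le C\sqrt\kappa$. The density of $x_1$ is at most $\sqrt\kappa$, so $\operatorname{Var}g\ge1/(C\kappa)$. Now (2) gives $T_\alpha\ge1/(C\kappa^{3/2})$. Hence $D\le C\Lambda T_\alpha$, and (3) follows. ∎

## 3. Proof of Theorem 2

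The potential $\beta U$ satisfies H2 with constants $(\beta m,\beta M,\beta B)$. All factors in (3) are then polynomial in $\beta$, so it suffices to treat $\tau_k$. We adapt the path method of Holley et al. (1989) to chains.

In this section and the next, constants may depend on $U$ and on other fixed choices, but not on $\beta$. We normalize $\min U=0$, so that $Z_\beta=\int e^{-\beta U}dx=e^{o(\beta)}$.

*Upper bound.* If $z$ is supported on a block $I$ of size $k$, then $E_If(x+z)=E_If(x)$. Therefore
$$
\int\min\big(\pi_\beta(x),\pi_\beta(x+z)\big)\big(f(x+z)-f(x)\big)^2dx\le4\|f-E_If\|^2\le C\mathcal G_k(f). \tag{S13}
$$
By H1 and H2, there is a compact cube $Q$ such that every $x\notin Q$ has a direction $e\in\{\pm e_i\}$ with $U(x+e)\le U(x)-1$. In particular, $H_k$ is finite. As in Lemma 3, (S13) gives $\int_{Q^c}f^2d\pi_\beta\le C\mathcal G_k(f)+4De^{-\beta}\|f\|^2$. For large $\beta$, then,
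$$
\operatorname{Var}f\le\|f\|^2\le2\int_Qf^2d\pi_\beta+C\mathcal G_k(f).
$$

Fix $\delta>0$ and an open cube $V_0$, centered at $0$, with $U\le\delta$ on $x^\star+V_0$. Subtract from $f$ its Lebesgue mean over $x^\star+V_0$. The Efron–Stein inequality for the uniform measure on this cube gives
$$
\int_{x^\star+V_0}f^2dx\le\sum_i\int_{x^\star+V_0}(f-E_if)^2dx\le kZ_\beta e^{\beta\delta}\mathcal G_k(f).
$$
For $x\in Q$, choose a $k$-chain $(x^l)$ from $x$ to $x^\star$ on which $U\le U(x)+H_k+\delta$. Choose a centered open cube $V\subset V_0$ such that $|U-U(x^l)|\le\delta$ on each $x^l+V$. Applying (S13) to each step of the chain gives
$$
\int_{x+V}f^2\,dx'\le C_xZ_\beta\,e^{\beta(U(x)+H_k+2\delta)}\mathcal G_k(f).
$$
Hence $\int_{x+V}f^2d\pi_\beta\le C_xe^{\beta(H_k+3\delta)}\mathcal G_k(f)$. Finitely many of the sets $x+V$ cover $Q$, so $\tau_k\le Ce^{\beta(H_k+3\delta)}$.

*Lower bound.* If $H_k=0$, use $\tau_k\ge1/D$. Otherwise take $x$ and $h$ with $U(x)<h<h_k(x)$. Let $S$ be the set of points joined to $x$ by $k$-chains inside $\{U<h\}$, and let $S'=\{U<h\}\setminus S$. Both sets are open, because any cube is connected by $1$-chains. Moreover, $x^\star\in S'$.

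For $|I|=k$, the indicator of $S+\operatorname{span}(e_i:i\in I)$ does not depend on the coordinates in $I$. It agrees with $\mathbf 1_S$ on $\{U<h\}$. Thus
$$
\mathcal G_k(\mathbf 1_S)\le D\,\pi_\beta(U\ge h)\le e^{-\beta h+o(\beta)}. \tag{S14}
$$
On the other hand, $\operatorname{Var}\mathbf 1_S\ge\pi_\beta(S)\pi_\beta(S')\ge e^{-\beta U(x)+o(\beta)}$. Hence $\liminf\beta^{-1}\log\tau_k\ge h-U(x)$. Taking the supremum over $x$ and $h$ completes the proof. ∎

## 4. Proof of Theorem 3

Let $P^{(n)}$ be the kernel of stage $n$, and let $\mu_n$ be the density at the start of that stage. For nonnegative integrable functions $\psi_n$, put $d_n=\int(\mu_n-\psi_n)_+$. A Markov kernel cannot increase the mass of a positive part, so
$$
d_{n+1}\le d_n+\int(\psi_nP^{(n)}-\psi_n)_++\int(\psi_n-\psi_{n+1})_+. \tag{S15}
$$

*The case $c>H_2$.* Take $\psi_n=Ae^{-U}e^{-(n-1)(U-\theta)}$, which is a multiple of $\pi_n$. The middle term of (S15) vanishes, and the last terms sum to $A\int_{U>\theta}e^{-U}$. Given $\varepsilon>0$, choose first $A$ and then $\theta$ large, so that $d_n\le\varepsilon$ for all $n$.

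Apart from a mass $\varepsilon$, the law $\mu_n$ then has density at most $Ce^{n\theta}$ with respect to $\pi_n$. By the dual form of (4) and by Theorem 2,
$$
\|\mu_{n+1}-\pi_n\|_{\rm TV}\le2\varepsilon+Ce^{n\theta}\exp\big(-e^{(c-H_2)n+o(n)}\big).
$$
Hence the left side tends to zero. Also $\|\pi_n-\pi_{n+1}\|_{\rm TV}\le\int(1-e^{-U})\,d\pi_n\to0$. Within a stage the distance to the current target cannot increase, and $\pi_n$ concentrates at $x^\star$. This proves the first claim.

*The case $c<H_2$.* Choose $x$, $h$ and $S$ as in (S14), with $k=2$ and $h-U(x)>c$. The set $S$ is bounded. Let $u_0=\inf_SU$, and let $\varepsilon_n$ be the probability that stage $n$, started from $\pi_n(\cdot\mid S)$, ends outside $S$. By (5) and (S14),
$$
\varepsilon_n=\frac{\Gamma_{e^{cn}}(\mathbf 1_S)}{\pi_n(S)}\le e^{-n(h-u_0-c)/2+o(n)}.
$$
So there is $\delta>0$ with $\varepsilon_n\le e^{-2\delta n}$ for large $n$.

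For $n\ge N$, take $\psi_n=Ae^{-n(U-u_0-\delta)}\mathbf 1_S$, where $A$ makes $\psi_N$ a probability density. Then $A\le Ce^{-N\delta/2}$. By invariance, $\psi_nP^{(n)}\le\psi_n$ on $S$. The middle term of (S15) therefore equals $\varepsilon_n\int\psi_n\le A|S|e^{-\delta n}$, and the last terms sum to at most $A|S|$. For large $N$, the process started from $\psi_N$ at stage $N$ thus lies in $S$ with probability at least $3/4$ at the start of each later stage.

The actual density $\mu_N$ is positive almost everywhere, because each kernel preserves a measure equivalent to Lebesgue measure. Choose $\gamma>0$ with $\int(\psi_N-\mu_N/\gamma)_+\le1/4$. Then $\mu_n(S)\ge\gamma/2$ for all $n\ge N$. Since $S$ is disjoint from the neighborhood $S'$ of $x^\star$, convergence fails. ∎

## 5. Proofs of Corollaries 1 and 2

Write $X=c_S+Z$, where $S$ is the mixture label, $c_S$ is its center, and $Z$ is standard Gaussian. Put $F(S)=\mathbb E[f(X)\mid S]$. Given $S$, the coordinates of $X$ are independent, so the Efron–Stein inequality gives
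$$
\mathbb E\big(f(X)-F(S)\big)^2\le\mathcal G_1(f),\qquad \operatorname{Var}f\le\mathcal G_1(f)+\operatorname{Var}F(S). \tag{S16}
$$

### 5.1 Proof of Corollary 1

Here $S=\pm1$. Let $\bar\Phi$ be the standard Gaussian tail function.

For any pair $I$, the best guess of $S$ from the coordinates outside $I$ errs with probability at most $\bar\Phi(r_2)$. The guess $f=\operatorname{sign}(a\cdot x)$ satisfies the same bound. Hence $\|f-E_If\|^2\le8\bar\Phi(r_2)$, while $\operatorname{Var}f=1$. This gives $\tau_2\ge1/(4D\,\bar\Phi(r_2))$. For a single coordinate, the same argument gives $\|f-E_if\|^2\le8\bar\Phi(r_1)$.

Conversely, let $f$ be arbitrary and let $I$ index the two largest coordinates of $a$ in absolute value. Given $S=\pm1$, the remaining coordinates have densities $p_\pm$ with $\int\min(p_+,p_-)=2\bar\Phi(r_2)$. Since $E_If$ depends only on these coordinates, (S16) yields
$$
2\bar\Phi(r_2)\operatorname{Var}F(S)\le\mathbb E\big(E_If(X)-F(S)\big)^2\le2\|f-E_If\|^2+2\mathcal G_1(f).
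$$
Hence $\tau_2\le(D+3)/\bar\Phi(r_2)$. Finally, $-\log\bar\Phi(r)=r^2/2+O(\log(2+r))$, and Theorem 1 gives the claim. ∎

### 5.2 Proof of Corollary 2

Let the matroid have rank $d$. Consider the walk on bases that removes a uniform element and then completes the remainder to a uniformly chosen basis. Its spectral gap is at least $1/d$ (Anari et al., 2019, Theorem 1.1 and Section 1.1). Its transition probability between two distinct bases is at most $1/(2d)$. Therefore
$$
\operatorname{Var}F(S)\le\sum_{i<j}\mathbb E\operatorname{Var}\big(F(S)\mid S\setminus\{i,j\}\big)\le\sum_{i<j}\|f-E_{ij}f\|^2 .
$$
The last step is Jensen's inequality, since $\mathbb E[E_{ij}f(X)\mid S]$ depends only on $S\setminus\{i,j\}$. By (S16), $\tau_2\le D+1$. As $\kappa\le CD^2$, Theorem 1 gives $T_\alpha\le CD^5$.

For the lower bounds, the set $\hat S=\{i:X_i>\sqrt D/2\}$ equals $S$ except with probability at most $De^{-D/8}$. On the event $\hat S=S$, any $D-1$ rounded coordinates determine $S$, because $|S|=d$. Let $f$ be the indicator that $\hat S$ belongs to a fixed family containing between one third and two thirds of the bases. Then $\mathcal G_1(f)\le D^2e^{-D/8}$, while $\operatorname{Var}f\ge1/8$ for large $D$. This proves the bound on $\tau_1$.

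Finally, for $u$ and $f$ as in Lemma 4, and in the units $m=1$,
$$
\operatorname{Var}f\le2\|f-u\|^2+2T_2\|\nabla u\|^2\le(2+8\kappa T_2)\,\mathcal G_1(f).
$$
By density and rescaling, $\tau_1\le2+8\kappa mT_2$, which proves the bound on $T_2$. ∎
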